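\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous Universal Alignment:\\ The Exact Power of Test-Time Scaling a Single Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can serve users who disagree by sampling several responses and letting each user choose. Cai and Zheng proved that for each $k$ there is a policy whose $k$ independent samples beat any one response with probability $\frac{k}{k+1}$. Their policy depends on $k$, and they left open the optimal rate against an opponent with $\ell>1$ arbitrary responses.

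We determine all guarantees of this kind that one policy can offer at the same time. Given any family of requirements of the form ``$k$ samples lose to any $\ell$ responses with probability at most $\eps$'', we show that a one-dimensional integral inequality is necessary and sufficient for every random utility population to admit a policy meeting them all. One requirement with $\ell=1$ gives the rate $\frac{k}{k+1}$. One requirement with general $\ell$ settles the open problem: the optimal win rate is $1-\frac{\ell}{k+1}\bigl(1-(1-\frac1\ell)^{k+1}\bigr)$. We also find the exact rate of multi-output policies, which is strictly higher whenever $k,\ell\ge2$. Finally, one policy can have loss $O(\eps_k)$ at every sample size $k$, for a nonincreasing sequence $\eps_k$, if and only if $\sum_k 1/(k^2\eps_k)<\infty$. Serving all $k\le K$ with one policy multiplies the optimal loss by $\frac1e(\ln K-\ln\ln K)+O(1)$.
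\end{abstract}

\section{Introduction}
Users of a large language model often disagree about which response to a prompt is best. Test-time scaling offers a remedy: draw $k$ responses from the model and let each user keep a favorite. Cai and Zheng~\cite{CZ} made this precise in their framework of \emph{asymptotic universal alignment} (U-alignment). Their main theorem gives, for every $k$, a single-output policy whose $k$ independent samples have win rate at least $\frac{k}{k+1}$ against any single response. No larger constant is possible.

That theorem concerns one sample size and one opponent size. A deployed model is trained once, is sampled under many budgets, and competes with systems that also return several responses. This leads to the following question.
\begin{center}
\emph{Which alignment guarantees can a \textbf{single policy} provide \textbf{simultaneously},\\ across all sample sizes and all opponent sizes?}
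\end{center}
We answer it exactly for random utility preferences, a class that contains every concrete preference model in~\cite{CZ}.

\subsection{Our Model and Results}
\subsubsection{Simultaneous Robust Alignment}
All guarantees hold prompt by prompt, so we fix a prompt. A single-output policy is then a distribution $p$ on a finite response set $\Y$, and $p^{\otimes k}$ denotes $k$ independent samples from it. Let $\PP[T\succ S]$ be the probability that a random user strictly prefers the best response in the multiset $T$ to the best response in $S$. The \emph{loss} of $p$ is
\[
L_{k,\ell}(p):=\max_{|T|=\ell}\ \PP[T\succ p^{\otimes k}].
\]
Thus $1-L_{k,\ell}(p)$ is the worst-case win rate of $p^{\otimes k}$ against $\ell$-output policies.

\begin{definition}[Targets and Achievability]
A \emph{target} is a triple $(k,\ell,\eps)$ with integers $k,\ell\ge1$ and $\eps\in(0,1)$. A policy $p$ \emph{meets} it if $L_{k,\ell}(p)\le\eps$. A finite or countable family of targets is \emph{achievable} for a class of preferences if every preference in the class, on every finite $\Y$, admits one policy that meets all the targets.
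\end{definition}

Meeting a target is $(k,\ell,1-\eps)$-robust alignment in the language of~\cite{CZ}. Their main theorem says that the single target $(k,1,\eps)$ is achievable exactly when $\eps\ge\frac1{k+1}$.

\subsubsection{Our Result}
Write $x_+=\max\{x,0\}$.

\begin{informal}
A family of targets $(k_i,\ell_i,\eps_i)$ is achievable if and only if there are thresholds $a_i\in[0,\eps_i)$ with
\begin{equation}\label{eq:star}
\int_0^1\ \sup_i\ \frac{\ell_i\,(u^{k_i}-a_i)_+}{\eps_i-a_i}\ du\ \le\ 1.
\end{equation}
The criterion is the same for rankings, for mixtures of Plackett--Luce models, and for all random utility preferences.
\end{informal}

The formal statement is Theorem~\ref{thm:main}. We call thresholds satisfying~\eqref{eq:star} a \emph{certificate}. The criterion has the following consequences.

\paragraph{The Optimal Rate against Multi-Output Opponents.}
Against $\ell$ arbitrary responses, \cite{CZ} places the optimal win rate between $\frac{k+1-\ell}{k+1}$ and $\frac{k}{k+\ell}$ and asks to close the gap. For single-output policies and $\ell\ge2$, neither bound is tight. The answer (Theorem~\ref{thm:ell}) is
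\[
1-\frac{\ell}{k+1}\Bigl(1-\Bigl(1-\frac1\ell\Bigr)^{k+1}\Bigr).
\]
We also close the gap for multi-output policies (Theorem~\ref{thm:multi}). The two kinds of policy have the same rate when $\ell=1$, but independent sampling is strictly weaker whenever $k,\ell\ge2$. Table~\ref{tab} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$(k,\ell)$ & Guarantee in \cite{CZ} & Single-output, exact & Multi-output, exact & Upper bound in \cite{CZ}\\
\midrule
$(2,2)$ & $1/3$ & $5/12$ & $1/2$ & $1/2$\\
$(3,2)$ & $1/2$ & $17/32$ & $7/12$ & $3/5$\\
$k=\ell\to\infty$ & $0$ & $1/e$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Worst-case win rates of $k$ responses against $\ell$ arbitrary responses.}\label{tab}
\end{table}

\paragraph{U-Alignment with One Policy.}
The family of policies in~\cite{CZ} can be replaced by one policy with loss $O(k^{-1}\log^{1+\delta}k)$ at every sample size $k$, for any fixed $\delta>0$. The rate $O(k^{-1}\log k)$ is impossible (Theorem~\ref{thm:anytime}). The positive half of this result needs only the axioms of~\cite{CZ}, and it contains the guarantee of their main theorem as a special case. For a finite range $k\le K$, we determine the price of using one policy up to an additive constant (Theorem~\ref{thm:price}).

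\paragraph{Limits of the Multi-Player Equilibrium Policy.}
Suppose a policy with the optimal guarantee for $k$ samples is run with $j\le k$ samples. The loss bound in~\cite{CZ} is $1-\frac{j}{k+1}$. We show that the exact worst case is $(k+1)^{-j/k}$, so halving the budget gives loss $1/\sqrt{k+1}$ in place of roughly $\frac12$. Against $\ell$ responses, such a policy cannot improve on the union bound (Proposition~\ref{prop:fixed}). The optimal rate therefore needs a different training objective, which we show can be optimized by self-play (Proposition~\ref{prop:selfplay}).

\subsection{Related Works}
\paragraph{Social Choice Theory.}
For rankings, a randomized committee with loss $\frac1{k+1}$ against one challenger is a \emph{stable lottery}~\cite{CJMW,JMW}. Charikar, Ramakrishnan, Tan and Wang~\cite{CRTW} obtain this guarantee with independent samples. Jiang, Munagala and Wang~\cite[Lemma~4]{JMW} treat challengers of a common size $\ell$, obtaining loss $\ell/k$ for monotone preferences. The positive half of Theorem~\ref{thm:multi} refines the minimax argument of this line of work, in which the defender imitates the attacker. Haghtalab et al.~\cite{HPSWY} construct one ranking whose length-$k$ prefixes all have loss $O(1/k)$. Theorem~\ref{thm:anytime} shows that independent samples from one distribution cannot match that rate.

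\paragraph{Activation Functions.}
Rewarding a candidate by a function $g$ of its quantile under a lottery is an idea of Charikar, Lassota, Ramakrishnan, Vetta and Wang~\cite{CLRVW}, who call $g$ an activation function. Fixed-point versions appear in~\cite{NSL,CRW}, and~\cite{CFHRWY} applies such lotteries to metric distortion. Our Lemma~\ref{lem:activation} is their existence statement, adapted to random utility preferences. The sufficiency of~\eqref{eq:star} follows from it and a threshold inequality familiar from prophet inequalities~\cite{SC}. Our main technical contribution is the converse: whenever this method fails to certify a family of targets, we construct a population in which no policy meets them. To our knowledge, this converse and the tight rates derived from it are new.

\paragraph{Comparison with \cite{CZ}.}
We use their model throughout, and our self-play analysis follows theirs. They prove the tight rate $\frac{k}{k+\ell}$ when the opponent must also sample independently, whereas our opponent is unrestricted. Their bound for unrestricted opponents holds under abstract axioms. Remark~\ref{rem:axioms} shows that those axioms alone allow no improvement, which is why our characterization is stated for random utility preferences.

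\section{Preliminaries}
Integrals without limits are over $[0,1]$. Preferences between policies are defined by averaging over the sampled multisets.

\subsection{Preferences}
\begin{definition}[Random Utility Preferences~\cite{CZ}]
A user type $\omega$ is drawn from a population. Given $\omega$, each copy of each response $y$ under comparison independently receives a real utility with law $Q_{\omega,y}$. Then $\PP[T\succ S]$ is the probability that the largest utility in $T$ strictly exceeds the largest utility in $S$, and $\PP[S\succcurlyeq T]=1-\PP[T\succ S]$.
\end{definition}

In a \emph{population of rankings}, a type is a strict order on $\Y$, and the utility of a response is minus its position. In a \emph{mixture of Plackett--Luce (PL) models}, there are finitely many types, each with weights $w:\Y\to(0,\infty)$. Such a type prefers $T$ to $S$ with probability $w(T)/(w(S)+w(T))$, where weights are summed with multiplicity. This corresponds to utilities $\ln w(y)$ plus independent Gumbel noise. Our hard instances are rankings, and the next lemma transfers them to PL mixtures.

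\begin{lemma}\label{lem:PL}
For every population of rankings $\PP$ and every $\tau>0$, there is a PL mixture $\PP'$ with $\PP'[T\succ S]\ge\PP[T\succ S]-|S|e^{-\tau}$ for all $S,T$.
\end{lemma}
\begin{proof}
Replace each ranking by the weights $w(y)=e^{-\tau\cdot\mathrm{position}(y)}$. If the ranking strictly prefers $T$ to $S$, then $w(S)\le|S|e^{-\tau}w(T)$. Hence $T$ wins with probability at least $1-|S|e^{-\tau}$.
\end{proof}

One of our results needs only the following axioms. They are implied by Property~1 of~\cite{CZ}, which that paper verifies for all random utility preferences.

\begin{property}\label{axioms}
For all multisets $S,S',T,T'$, responses $y$, policies $p$ and integers $k\ge1$:
\begin{enumerate}[label=\textnormal{(\arabic*)},nosep]
\item $\PP[S\succcurlyeq T]=1-\PP[T\succ S]$;
\item $\PP[p\succ p^{\otimes k}]\le\frac1{k+1}$;
\item $\PP[T+T'\succ S]\le\PP[T\succ S]+\PP[T'\succ S]$;
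\item $\PP[y\succ S+S']\le\PP[y\succ S]$.
\end{enumerate}
\end{property}

\subsection{Quantiles and Equilibria}
Fix a random utility preference. For a type $\omega$ and a policy $p$, let
\[
F_{\omega,p}(v)=\sum_z p(z)\,Q_{\omega,z}\bigl((-\infty,v]\bigr),\qquad
F^-_{\omega,p}(v)=\sum_z p(z)\,Q_{\omega,z}\bigl((-\infty,v)\bigr).
\]
Draw $\omega$, then $V\sim Q_{\omega,y}$, and an independent uniform $\xi\in[0,1]$. The \emph{quantile} of $y$ under $p$ is the random variable
\[
R_p(y):=(1-\xi)\,F^-_{\omega,p}(V)+\xi\,F_{\omega,p}(V)\in[0,1].
\]

\begin{lemma}\label{lem:quantile}
The quantile has the following properties.
\begin{enumerate}[label=\textnormal{(\arabic*)},nosep]
\item For fixed $(\omega,V,\xi)$, it is linear in $p$.
\item If $y\sim p$, then $R_p(y)$ is uniform on $[0,1]$.
\item For every multiset $T$ and real $a$, we have $\PP[T\succ p^{\otimes k}]\le a+\sum_{y\in T}\E\,(R_p(y)^k-a)_+$.
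\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) is immediate. For (2), condition on $\omega$, so that $V$ has distribution function $F=F_{\omega,p}$. For any random variable $V$ with distribution function $F$, the variable $(1-\xi)F(V^-)+\xi F(V)$ is uniform; this is the distributional transform~\cite{Rus}.

For (3), let $V_1,\dots,V_\ell$ be the utilities in $T$. Given these and $\omega$, the $k$ sampled utilities are independent with distribution function $F_{\omega,p}$. Hence
\begin{equation}\label{eq:Z}
\PP[T\succ p^{\otimes k}]=\E[Z^k],\qquad Z:=\max_j F^-_{\omega,p}(V_j).
\end{equation}
Now use $\max_j x_j\le a+\sum_j(x_j-a)_+$ and $F^-_{\omega,p}(V)\le R_p(y)$.
\end{proof}

We also use the standard existence argument for symmetric equilibria.

\begin{lemma}\label{lem:brouwer}
If $p\mapsto r_p\in\mathbb{R}^{\Y}$ is continuous on $\Delta(\Y)$, then some $p$ satisfies $r_p(y)\le\langle p,r_p\rangle$ for all $y$.
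\end{lemma}
\begin{proof}
Let $\Pi$ be the Euclidean projection onto $\Delta(\Y)$. By Brouwer's theorem, $p=\Pi(p+r_p)$ for some $p$. The optimality condition for the projection gives $\langle r_p,q-p\rangle\le0$ for all $q\in\Delta(\Y)$.
\end{proof}

\section{U-Alignment via Multi-Output Policy: Two Benchmarks}\label{sec:multi}
We first determine what is possible when the $k$ responses need not be independent and identically distributed. The proofs for this section are in Appendix~\ref{app:multi}. Write $k=d\ell+b$ with integers $d\ge0$ and $0\le b<\ell$, and set
\[
\mu(k,\ell):=\frac{1-b/\ell}{d+1}+\frac{b/\ell}{d+2}.
\]

\begin{theorem}[Exact Rate of Multi-Output Policies]\label{thm:multi}
Every random utility preference admits a $k$-output policy $\pi$ with $\PP[T\succ\pi]\le\mu(k,\ell)$ for all $|T|=\ell$. No smaller constant can be guaranteed, either for rankings or for PL mixtures.
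\end{theorem}

The number $\mu(k,\ell)$ is the value at $x=k/\ell$ of the linear interpolation of $\frac1{x+1}$ between integers. By strict convexity, the win rate $\frac{k}{k+\ell}$ can be guaranteed if and only if $\ell$ divides $k$.

The second benchmark shows that an unknown budget costs less than a factor of two, provided the distribution may change from one sample to the next.

\begin{proposition}[A Nested Sequence of Samples]\label{prop:stream}
Every random utility preference admits policies $p_1,p_2,\ldots$ such that $\PP[y\succ p_1\otimes\dots\otimes p_k]\le\frac2{k+3}$ for all $k\ge1$ and $y\in\Y$.
\end{proposition}

We will see that test-time scaling of one policy reaches neither benchmark.

\section{U-Alignment via Single-Output Policy: A Complete Characterization}\label{sec:single}
\subsection{The Quantile Alignment Game}
\begin{definition}[Quantile Alignment Game]
Let $g:[0,1]\to\mathbb{R}$ be continuous. The reward of a response $y$ against a policy $p$ is $r_p(y):=\E\,g(R_p(y))$. A policy $p$ is an \emph{equilibrium} if $r_p(y)\le\langle p,r_p\rangle$ for all $y$.
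\end{definition}

For $g(u)=u^k$, this is the $(k+1)$-player game of~\cite{CZ} with ties broken at random.

\begin{lemma}[Adapted from~\cite{CLRVW,NSL,CRW}]\label{lem:activation}
Every policy satisfies $\langle p,r_p\rangle=\int g$. An equilibrium exists, and it satisfies $r_p(y)\le\int g$ for all $y$.
\end{lemma}
\begin{proof}
The identity is Lemma~\ref{lem:quantile}(2). By Lemma~\ref{lem:quantile}(1) and bounded convergence, $r_p$ is continuous in $p$, so Lemma~\ref{lem:brouwer} applies.
\end{proof}

\begin{proposition}[A Certificate Gives a Policy]\label{prop:suff}
Suppose a finite family of targets has a certificate, and let $g$ be the integrand in~\eqref{eq:star}. For every random utility preference, every equilibrium for $g$ meets all the targets.
\end{proposition}
\begin{proof}
By definition, $(u^{k_i}-a_i)_+\le\frac{\eps_i-a_i}{\ell_i}\,g(u)$. Lemma~\ref{lem:quantile}(3) then gives, for every policy $p$,
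\begin{equation}\label{eq:loss}
L_{k_i,\ell_i}(p)\le a_i+(\eps_i-a_i)\max_y r_p(y).
\end{equation}
At an equilibrium, $\max_y r_p(y)\le\int g\le1$.
\end{proof}

\subsection{Tightness of the Criterion}
For the converse, we minimize the integral in~\eqref{eq:star} over the thresholds. The dual solution divides the interval of quantiles among the targets. We then use the share of each target as the utility distribution of an opponent built for that target.

\begin{lemma}[Dual Solution]\label{lem:dual}
Suppose the targets $(k_i,\ell_i,\eps_i)$, $1\le i\le m$, have no certificate. Then there are numbers $\beta_i>0$, measurable functions $\phi_i:[0,1]\to[0,1]$, and a Lipschitz function $g$ with $g(0)=0$ and $\int g>1$, such that, with $M_i:=\eps_i^{-1}\int u^{k_i}\phi_i(u)\,du$,
\begin{enumerate}[label=\textnormal{(\arabic*)},nosep]
\item $\int\phi_i\le M_i$ for each $i$;
\item $\int\phi_i\,g=\ell_iM_i$ for each $i$;
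\item $g'(u)=\sum_i\beta_ik_iu^{k_i-1}\phi_i(u)$ for almost every $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute $\beta_i=\ell_i/(\eps_i-a_i)$. The admissible thresholds correspond bijectively to the vectors $\beta\in B:=\prod_i[\ell_i/\eps_i,\infty)$. The integrand in~\eqref{eq:star} becomes
\[
g_\beta=\max\{0,h_1^\beta,\dots,h_m^\beta\},\qquad h_i^\beta(u):=\ell_i+\beta_i(u^{k_i}-\eps_i).
\]
The integral $\int g_\beta$ is continuous in $\beta$. For each $i$ it is at least $\beta_i\int(u^{k_i}-\eps_i)_+\,du$, and the last integral is positive. So $\int g_\beta$ attains its minimum on $B$, at some $\beta^*$. The minimum exceeds $1$ because there is no certificate.

Let $\Phi$ be the set of $(\phi_1,\dots,\phi_m)\in L^2([0,1])^m$ with $\phi_i\ge0$ and $\sum_i\phi_i\le1$ almost everywhere. It is convex, closed and bounded, hence weakly compact. The function
\[
\Lambda(\beta,\phi):=\sum_i\int\phi_i\,h_i^\beta
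\]
is affine and continuous in $\beta$, and linear and weakly continuous in $\phi$. Moreover, $\max_{\phi\in\Phi}\Lambda(\beta,\phi)=\int g_\beta$. Sion's minimax theorem~\cite{Sion}, which needs only one of the two convex sets to be compact, gives $\max_\Phi\inf_B\Lambda=\min_B\max_\Phi\Lambda$. The maximum on the left is attained because $\inf_B\Lambda$ is weakly upper semicontinuous. If $\phi$ attains it, then $(\beta^*,\phi)$ is a saddle point.

From now on write $\beta=\beta^*$, $h_i=h_i^\beta$ and $g=g_\beta$. The function $g$ is Lipschitz, and $g(0)=0$ because $h_i(0)=\ell_i-\beta_i\eps_i\le0$.

\emph{Optimality of $\phi$.} We have $\sum_i\phi_ih_i\le g$, and the two sides have the same integral. Hence, for almost every $u$,
\begin{equation}\label{eq:slack}
\phi_i(u)>0\ \Longrightarrow\ h_i(u)=g(u),\qquad\qquad g(u)>0\ \Longrightarrow\ \textstyle\sum_i\phi_i(u)=1.
\end{equation}
Take such a $u\in(0,1)$ at which $g$ is differentiable. If $\phi_i(u)>0$, the nonnegative function $g-h_i$ vanishes at $u$, so $h_i'(u)=g'(u)$. Likewise, $g(u)=0$ implies $g'(u)=0$. Therefore $\sum_i\phi_i(u)h_i'(u)=g'(u)\sum_i\phi_i(u)=g'(u)$, which is (3).

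\emph{Optimality of $\beta$.} The coefficient of $\beta_i$ in $\Lambda(\cdot,\phi)$ is
\[
\delta_i:=\int(u^{k_i}-\eps_i)\,\phi_i(u)\,du=\eps_i\Bigl(M_i-\int\phi_i\Bigr).
\]
Since $\beta$ minimizes $\Lambda(\cdot,\phi)$ on $B$, we have $\delta_i\ge0$, which is (1). For the same reason, $\delta_i>0$ forces $\beta_i=\ell_i/\eps_i$. Thus $\beta_i\delta_i=\ell_i\delta_i/\eps_i$ in all cases. Using~\eqref{eq:slack},
\[
\int\phi_i\,g=\int\phi_i\,h_i=\ell_i\int\phi_i+\beta_i\delta_i=\ell_iM_i,
\]
which is (2).
\end{proof}

\begin{proposition}[No Certificate Gives a Hard Population]\label{prop:nec}
If a finite family of targets has no certificate, then there are a population of rankings and a number $\gamma>0$ such that every policy $p$ has $L_{k_i,\ell_i}(p)\ge\eps_i+\gamma$ for some $i$.
\end{proposition}
\begin{proof}
Take the objects of Lemma~\ref{lem:dual}. Discard every $i$ with $M_i=0$. For these, $\phi_i=0$ almost everywhere, so (3) is unaffected. Some index remains, since otherwise $g\equiv0$. Choose a positive integer $N$ with
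\[
\eta:=\int g-1-\frac{g(1)}N>0.
\]

\emph{The population.} For each $i$, create $N$ blocks of kind $i$, each containing $\ell_i$ responses. All blocks are disjoint, and $\Y$ is their union. A random user treats the blocks independently, as follows. A block of kind $i$ is \emph{active} with probability $\frac1{M_i}\int\phi_i$, which is at most $1$ by (1). In an active block, one uniformly random member receives a score in $[0,1]$ with density proportional to $\phi_i$. All other responses receive score $-1$. The user ranks responses by decreasing score and breaks ties by a fixed order. This defines a distribution on the finitely many rankings of $\Y$.

\emph{An identity that holds for every policy.} Fix any $p\in\Delta(\Y)$. For $u\in[0,1]$, let
\[
G(u):=\sum_z p(z)\Pr[\mathrm{score}(z)\ge u].
\]
A response $z$ of kind $i$ has $\Pr[\mathrm{score}(z)\ge u]=\frac1{\ell_iM_i}\int_u^1\phi_i$. By Fubini's theorem, $g(0)=0$ and (2),
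\[
\int g'(u)\Pr[\mathrm{score}(z)\ge u]\,du=\frac1{\ell_iM_i}\int\phi_i\,g=1.
\]
Averaging over $z\sim p$ gives
\begin{equation}\label{eq:identity}
\int g'(u)\,G(u)\,du=1.
\end{equation}

\emph{The opponents.} For each $i$, choose a block $T_i$ of kind $i$ with $p(T_i)\le1/N$. Define
\[
X_i(u):=\sum_{z\notin T_i}p(z)\,\mathbf 1[\mathrm{score}(z)<u].
\]
This variable is independent of the scores in $T_i$, and $\E X_i(u)\ge1-G(u)-\frac1N$. If $T_i$ is active with score $u$, then the user strictly prefers it to all $k_i$ samples with probability at least $X_i(u)^{k_i}$. The event that $T_i$ is active with score $u$ has density $\phi_i(u)/M_i$. The tangent inequality $x^k\ge u^k+ku^{k-1}(x-u)$ for $x\ge0$ now gives
\begin{align*}
M_i\,L_{k_i,\ell_i}(p)&\ \ge\ \int\phi_i(u)\,\E\bigl[X_i(u)^{k_i}\bigr]\,du\\
&\ \ge\ M_i\eps_i+\int k_iu^{k_i-1}\phi_i(u)\Bigl(1-u-G(u)-\frac1N\Bigr)du.
\end{align*}
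Multiply by $\beta_i$, sum over $i$, and apply (3):
\[
\sum_i\beta_iM_i\bigl(L_{k_i,\ell_i}(p)-\eps_i\bigr)\ \ge\ \int g'(u)\Bigl(1-u-G(u)-\frac1N\Bigr)du\ =\ \eta.
\]
The last step uses $\int g'(u)(1-u)\,du=\int g$, equation~\eqref{eq:identity}, and $\int g'=g(1)$. The claim follows with $\gamma=\eta/\sum_i\beta_iM_i$.
\end{proof}

The two propositions combine into our main theorem.

\begin{theorem}[Characterization of Achievable Guarantees]\label{thm:main}
For a finite or countable family of targets $(k_i,\ell_i,\eps_i)$, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item the family is achievable for random utility preferences;
\item it is achievable for populations of rankings;
\item it is achievable for mixtures of Plackett--Luce models;
\item there are thresholds $a_i\in[0,\eps_i)$ satisfying~\eqref{eq:star}.
\end{enumerate}
\end{theorem}
\begin{proof}
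First let the family be finite. Proposition~\ref{prop:suff} shows that (d) implies (a), and (a) clearly implies (b) and (c). If (d) fails, then (b) fails by Proposition~\ref{prop:nec}. So does (c), by Lemma~\ref{lem:PL} with $e^{-\tau}\max_ik_i<\gamma$.

For a countable family, it suffices to show that each condition holds as soon as it holds for all finite subfamilies. For (a), (b) and (c), this follows because the policies meeting a target form a closed subset of the compact set $\Delta(\Y)$.

For (d), let $a^{(m)}$ be a certificate for the first $m$ targets. Its $i$th coordinate lies in
\[
A_i:=\Bigl\{a\in[0,\eps_i]:\ a+\ell_i\int(u^{k_i}-a)_+\,du\le\eps_i\Bigr\}.
\]
This set is compact, and it excludes $\eps_i$ because $\eps_i<1$. Along a diagonal subsequence, $a_i^{(m)}\to a_i\in A_i$ for every $i$. For fixed $n$, the integral in~\eqref{eq:star} restricted to $i\le n$ is continuous on $A_1\times\dots\times A_n$, so it is at most $1$ at the limit. Monotone convergence as $n\to\infty$ gives~\eqref{eq:star}.
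\end{proof}

From now on, ``achievable'' refers to any of these three classes.

\subsection{Convergence of Self-Play Learning Dynamics}
The function $g$ in~\eqref{eq:star} is convex. As a result, the average of the self-play iterates is itself a good single-output policy.

\begin{proposition}[No-Regret Self-Play]\label{prop:selfplay}
In the setting of Proposition~\ref{prop:suff}, suppose an online learner plays $p^1,\dots,p^n$, receives the reward vectors $r_{p^1},\dots,r_{p^n}$, and has regret at most $\mathrm{Reg}^n\ge0$. Then $\bar p=\frac1n\sum_tp^t$ satisfies $L_{k_i,\ell_i}(\bar p)\le\eps_i(1+\mathrm{Reg}^n/n)$ for all $i$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:quantile}(1), $r_p(y)$ is convex in $p$. Hence, for every $y$,
\[
r_{\bar p}(y)\le\frac1n\sum_tr_{p^t}(y)\le\frac1n\sum_t\langle p^t,r_{p^t}\rangle+\frac{\mathrm{Reg}^n}n\le1+\frac{\mathrm{Reg}^n}n.
\]
Now apply~\eqref{eq:loss}.
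\end{proof}

The rewards lie in $[0,g(1)]$, so multiplicative weights gives $\mathrm{Reg}^n=O\bigl(g(1)\sqrt{n\ln|\Y|}\bigr)$~\cite{CL}.

\section{Optimal Rates for Multi-Output Opponents and Unknown Budgets}\label{sec:rates}
We now evaluate the criterion in three settings. Omitted proofs are in Appendix~\ref{app:rates}.

\subsection{Arbitrary Multi-Output Opponents}
\begin{theorem}[Exact Rate of Single-Output Policies]\label{thm:ell}
The target $(k,\ell,\eps)$ is achievable if and only if
\[
\eps\ \ge\ \lambda(k,\ell):=\frac{\ell}{k+1}\Bigl(1-\Bigl(1-\frac1\ell\Bigr)^{k+1}\Bigr).
\]
Moreover, $\lambda(k,\ell)>\mu(k,\ell)$ whenever $k,\ell\ge2$.
\end{theorem}
\begin{proof}
For one target, \eqref{eq:star} says that $\eps\ge a+\ell\int(u^k-a)_+\,du$. Let $t=1-1/\ell$. For every $a$,
\[
a+\ell\int(u^k-a)_+\,du\ \ge\ a+\ell\int_t^1(u^k-a)\,du\ =\ \ell\int_t^1u^k\,du\ =\ \lambda(k,\ell).
\]
Equality holds at $a=t^k$, which is less than $\lambda(k,\ell)$. Theorem~\ref{thm:main} gives the first claim.

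For the second, all integers $x,d\ge0$ satisfy
\begin{equation}\label{eq:chord}
\frac1{x+1}\ \ge\ \frac1{d+1}-\frac{x-d}{(d+1)(d+2)},
\end{equation}
since this rearranges to $(x-d)(x-d-1)\ge0$. With $d=\lfloor k/\ell\rfloor$, the right side equals $\mu(k,\ell)$ at $x=k/\ell$. If $X$ is binomial with parameters $k$ and $1/\ell$, then
\[
\E\frac1{X+1}=\int\E[s^X]\,ds=\int(t+s/\ell)^k\,ds=\lambda(k,\ell).
\]
For $k,\ell\ge2$, the variable $X$ takes at least three values, so~\eqref{eq:chord} is strict with positive probability. Taking expectations gives $\lambda(k,\ell)>\mu(k,\ell)$.
\end{proof}

The optimal objective is proportional to $(u^k-(1-1/\ell)^k)_+$. It rewards a response only when the user places it in the top $1/\ell$ fraction of the policy's own outputs.

\begin{remark}\label{rem:axioms}
Some assumption beyond the axioms of~\cite{CZ} is needed here. Define a formal preference by $\PP[T\succ S]=\min\{1,|T|/(|S|+1)\}$ and $\PP[S\succcurlyeq T]=1-\PP[T\succ S]$. It satisfies Property~\ref{axioms}. It also satisfies their normalization and submodularity conditions, because $\PP[S\succcurlyeq y]=|S|/(|S|+1)$. Yet every policy has loss $\min\{1,\ell/(k+1)\}$.
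\end{remark}

\subsection{One Policy for Every Sample Size}
In this subsection we allow $\eps_k\in(0,\infty]$. A requirement with $\eps_k\ge1$ is vacuous and is dropped from the family of targets.

\begin{theorem}[U-Alignment with One Policy]\label{thm:anytime}
Let $\eps_1\ge\eps_2\ge\cdots$, and let
\[
\Sigma:=\sum_{k\ge1}\frac1{(k+1)(k+2)\,\eps_k}.
\]
\begin{enumerate}[label=\textnormal{(\arabic*)},nosep]
\item If $\Sigma\le1$, then every preference with Property~\ref{axioms} admits one policy $p$ with $L_{k,\ell}(p)\le\ell\eps_k$ for all $k,\ell\ge1$.
\item If $\Sigma>3e/2$, then some population of rankings admits no policy with $L_{k,1}(p)\le\eps_k$ for all $k$.
\end{enumerate}
In particular, some constant multiple of $(\eps_k)$ is achievable against single responses if and only if $\sum_k1/(k^2\eps_k)<\infty$.
\end{theorem}

To recover the guarantee of the main theorem of~\cite{CZ}, take $\eps_j=\infty$ for $j<k$ and $\eps_j=\frac1{k+1}$ for $j\ge k$. The sum then telescopes to $\Sigma=1$.

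\begin{proof}
(1) Let $w_0=0$ and $w_k=1/\eps_k$. Fix $K$, and use the reward
\[
r_p(y)=\sum_{j=1}^K(w_j-w_{j-1})\,\PP[y\succ p^{\otimes j}],
\]
which is a polynomial in $p$. By Property~\ref{axioms}(2) and the identity $\frac1{j+1}=\sum_{k\ge j}\frac1{(k+1)(k+2)}$,
\[
\langle p,r_p\rangle\le\sum_{j=1}^K\frac{w_j-w_{j-1}}{j+1}\le\sum_{k\ge1}\frac{w_k}{(k+1)(k+2)}\le1.
\]
Lemma~\ref{lem:brouwer} gives a policy with $r_p(y)\le1$ for all $y$. For $k\le K$, Property~\ref{axioms}(4) gives $r_p(y)\ge w_k\,\PP[y\succ p^{\otimes k}]$, so $L_{k,1}(p)\le\eps_k$. By compactness of $\Delta(\Y)$, one policy works for all $K$. Property~\ref{axioms}(3) gives the bound for general $\ell$.

(2) Suppose the sequence is achievable, and let $g$ be the integrand of a certificate. The intervals $J_k=[\frac k{k+1},\frac{k+1}{k+2})$ are disjoint and have length $\frac1{(k+1)(k+2)}$. On $J_k$ we have $u^k\ge1/e$. If $\eps_k\le1/e$, then $u^k\ge\eps_k$ there, and so
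\[
g(u)\ge\frac{u^k-a_k}{\eps_k-a_k}\ge\frac{u^k}{\eps_k}\ge\frac1{e\,\eps_k}.
\]
Integrating gives
\begin{equation}\label{eq:kraft}
\sum_{k:\ \eps_k\le1/e}\frac1{(k+1)(k+2)\,\eps_k}\le e.
\end{equation}
This step does not use monotonicity of $(\eps_k)$. The remaining terms of $\Sigma$ sum to at most $e/2$, so $\Sigma\le3e/2$.
\end{proof}

For a finite range of budgets, the criterion gives a sharper answer. Let $C_K$ be the infimum of all $C$ for which the requirements $L_{k,1}(p)\le\frac C{k+1}$, $1\le k\le K$, are jointly achievable.

\begin{theorem}[Price of an Unknown Budget]\label{thm:price}
For all $K\ge1$, we have $C_K\le1+\frac1e\ln K$. As $K\to\infty$,
\[
C_K=\frac{\ln K-\ln\ln K}{e}+O(1).
\]
\end{theorem}

For example, one policy has loss at most $3.6/(k+1)$ for every $k\le1000$.

\subsection{Exact Test-Time Performance of a Fixed Robust Policy}
Finally, we determine what the guarantee of~\cite{CZ} implies at other sample sizes and opponent sizes. The result applies in particular to their multi-player equilibrium policy.

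\begin{proposition}\label{prop:fixed}
Let $j,k\ge1$ and $1\le\ell\le k$, and put $\rho=\bigl(\frac{\ell}{k+1}\bigr)^{\min\{1,\,j/k\}}$. For every random utility preference, each policy with $L_{k,1}(p)\le\frac1{k+1}$ has $L_{j,\ell}(p)\le\rho$. For every $\eps\in(0,\rho)$, there is a population of rankings in which each such policy has $L_{j,\ell}(p)>\eps$.
\end{proposition}

With $j=k$ and $2\le\ell\le k$, we have $\rho=\frac{\ell}{k+1}>\lambda(k,\ell)$. So one policy cannot in general attain the optimal rates against both one response and $\ell$ responses.

\section{Conclusion and Discussion}
The integral inequality~\eqref{eq:star} describes every family of worst-case win rates that test-time scaling of one policy can guarantee against arbitrary opponents. It yields the optimal rate against $\ell$ responses, a strict separation from multi-output policies, and the price of not knowing the sampling budget.

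\paragraph{Limitations and open questions.}
Our impossibility results are worst case over populations and response sets, and better rates can hold when $|\Y|$ is small. Proposition~\ref{prop:selfplay} assumes exact rewards and tabular policies, and we report no experiments. We do not characterize simultaneous guarantees for nested multi-output policies. In particular, we do not know whether the constant $2$ in Proposition~\ref{prop:stream} is optimal.

\appendix
\section{Missing Proofs in Section~\ref{sec:multi}}\label{app:multi}
\subsection{Proof of Theorem~\ref{thm:multi}}
\begin{proof}
\emph{Existence.} By von Neumann's minimax theorem, it suffices to answer each distribution $\nu$ on multisets of size $\ell$. Let the opponent draw $T_0\sim\nu$, and draw $T_1,\dots,T_{d+1}\sim\nu$ independently. Output all of $T_1,\dots,T_d$, together with a uniformly random set of $b$ of the $\ell$ positions of $T_{d+1}$.

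Assign utilities to all copies, including the discarded ones, and let $W_j$ be the largest utility in $T_j$. Given the type, $W_0,\dots,W_{d+1}$ are i.i.d. The first position of $T_{d+1}$ attaining $W_{d+1}$ is kept with probability $b/\ell$, independently of these maxima. If it is kept, the opponent wins only when $W_0$ strictly exceeds $W_1,\dots,W_{d+1}$, which has probability at most $\frac1{d+2}$. Otherwise, the opponent wins only when $W_0$ strictly exceeds $W_1,\dots,W_d$, which has probability at most $\frac1{d+1}$. The loss is therefore at most $\mu(k,\ell)$.

\emph{Tightness.} Take $N>k$ disjoint blocks of $\ell$ responses. Independently in each block, the user selects one uniformly random member and gives it a uniform score in $[0,1]$. The selected responses are ranked by score, above all the others.

Fix a multiset $S$ of size $k$, and let $X$ count the distinct selected responses in $S$. Then $\E X\le k/\ell$. A block disjoint from $S$ beats $S$ with probability $\E\frac1{X+1}$, which is at least $\mu(k,\ell)$ by the elementary inequality~\eqref{eq:chord}. At least $N-k$ blocks are disjoint from $S$. Hence a uniformly random block beats any $k$-output policy with probability at least $(1-k/N)\,\mu(k,\ell)$, and so does some fixed block. Let $N\to\infty$. Lemma~\ref{lem:PL} gives the same conclusion for PL mixtures.
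\end{proof}

\subsection{Proof of Proposition~\ref{prop:stream}}
\begin{proof}
Let $c_0=1$ and $c_k=\frac2{k+3}$ for $k\ge1$. Then $c_k-c_k^2/2\le c_{k+1}$ for all $k\ge0$. Suppose $p_1,\dots,p_k$ have loss at most $c_k$ against every response. Let $W$ be the largest utility among their samples, with $W=-\infty$ if $k=0$.

Fix $q\in\Delta(\Y)$, and let $V,V'$ be the utilities of two independent samples from $q$. Put $s=\Pr[V>W\mid\omega,W]$, so that $\E s\le c_k$. Given $(\omega,W)$, the variables $V$ and $V'$ are i.i.d., and therefore
\[
\Pr\bigl[V>\max\{W,V'\}\mid\omega,W\bigr]\le\tfrac12\Pr\bigl[\max\{V,V'\}>W\mid\omega,W\bigr]=s-s^2/2.
\]
The function $s-s^2/2$ is concave and increasing on $[0,1]$. So adding a sample from $q$ reduces the loss against $q$ to at most $c_k-c_k^2/2\le c_{k+1}$. The loss is bilinear in the added policy and the opponent. The minimax theorem therefore gives one policy $p_{k+1}$ that achieves this bound against every $q$.
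\end{proof}

\section{Missing Proofs in Section~\ref{sec:rates}}\label{app:rates}
\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
\emph{Upper bound.} Let $f_k(u)=(k+1)u^k$. For $u>0$, we have $f_k(u)\ge f_{k-1}(u)$ exactly when $u\ge\frac k{k+1}$. Hence
\[
\int(f_k-f_{k-1})_+=\frac1k\Bigl(\frac k{k+1}\Bigr)^{k+1}\le\frac1{ek}.
\]
For any integer $1\le k_0\le K$, it follows that
\[
\int\max_{k_0\le k\le K}f_k\ \le\ \int f_{k_0}+\sum_{k=k_0+1}^K\int(f_k-f_{k-1})_+\ \le\ 1+\frac1e\ln\frac K{k_0}.
\]
Take $C=\max\{k_0,\ 1+\frac1e\ln(K/k_0)\}$. The requirements with $k<k_0$ are vacuous, and the thresholds $a_k=0$ form a certificate for all nonvacuous ones. The choice $k_0=1$ gives $C_K\le1+\frac1e\ln K$. The choice $k_0=\lceil\frac13\ln K\rceil$ gives $C_K\le\frac1e(\ln K-\ln\ln K)+O(1)$, because $\frac13<\frac1e$.

\emph{Lower bound.} Let $C$ be achievable. Theorem~\ref{thm:ell} with $k=\ell=1$ gives $C\ge1$. Put $k_1=\lceil eC\rceil-1$, so that $1\le k_1<eC$. Apply~\eqref{eq:kraft} with $\eps_k=\frac C{k+1}$ for $k\le K$ and $\eps_k=\infty$ otherwise:
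\[
eC\ \ge\ \sum_{k=k_1}^K\frac1{k+2}\ \ge\ \ln\frac K{eC+2}.
\]
The second inequality also holds when the sum is empty. Passing to the infimum gives $eC_K\ge\ln K-\ln(eC_K+2)$. Since $eC_K\le e+\ln K$, we conclude that $eC_K\ge\ln K-\ln(\ln K+5)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
Let $|T|=\ell$, and let $Z\in[0,1]$ be the variable in~\eqref{eq:Z}, which does not depend on the sample size. A union bound gives $\E Z^k\le\frac{\ell}{k+1}$. If $j\ge k$, then $\E Z^j\le\E Z^k$. If $j<k$, then $\E Z^j\le(\E Z^k)^{j/k}$ by Jensen's inequality. Thus $L_{j,\ell}(p)\le\rho$.

Conversely, suppose the targets $(k,1,\frac1{k+1})$ and $(j,\ell,\eps)$ have a certificate $(a_1,a_2)$. The first target alone requires $\int\max\{u^k,a_1\}\,du\le\frac1{k+1}$, which forces $a_1=0$. Its term in~\eqref{eq:star} is then $(k+1)u^k$, whose integral is already $1$. By continuity,
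\[
\frac{\ell\,(u^j-a_2)_+}{\eps-a_2}\le(k+1)u^k\qquad\text{for all }u\in[0,1].
\]
At $u=1$, the left side is at least $\ell/\eps$, so $\eps\ge\frac{\ell}{k+1}$. At $u=(\frac{\ell}{k+1})^{1/k}$, the right side equals $\ell$, so $\eps\ge u^j=(\frac{\ell}{k+1})^{j/k}$. Hence $\eps\ge\rho$. For $\eps<\rho$ there is thus no certificate, and Proposition~\ref{prop:nec} provides the required population.
\end{proof}

\end{document}
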